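# A Short Proof that Bounded Horn Clause ILP-Consistency is $\Sigma_2^P$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded ILP-consistency problem asks whether some function-free Horn clause with at most $k$ literals subsumes all the given positive examples and none of the negative ones. The examples are function-free ground Horn clauses, and $k$ is polynomially bounded in their size. Gottlob, Leone and Scarcello proved that this problem is $\Sigma_2^P$-complete. We give a short, self-contained proof. The reduction uses one positive example per existential variable and a single negative example, and it places no reliance on the size bound to control the hypothesis.

## 1 Introduction

A basic task in inductive logic programming (ILP) is to find a short clause that separates positive from negative examples. Gottlob, Leone and Scarcello [3, Theorem 5] located the decision problem at the second level of the polynomial hierarchy, for function-free Horn clauses under $\vartheta$-subsumption, with a polynomial bound on the number of literals.

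This paper gives a simpler proof of their theorem. Like them, we start from a formula $\exists X\forall Y E$ with $E$ in 3DNF. Their reduction makes the hypothesis spell out all of $E$ together with an assignment to $X$. Ours lets the hypothesis be *what is left of $E$* once the assignment has been made. This removes three parts of their argument.

- **The encoding of truth values.** In [3], every existential variable has an extra predicate, whose argument order records its value. Here the only predicates are those of the conjuncts of $E$.
- **The enforcing examples.** In [3], each predicate is forced into the hypothesis by a negative example of its own. Here nothing has to be forced into the hypothesis.
- **The analysis of the hypothesis.** In [3], a tight count of literals leads to a normal form for solutions. Here an assignment is read off any consistent clause, whatever its size or shape.

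In their place we need only two elementary observations about connected clauses (Lemma 3).

## 2 Preliminaries and Previous Results

### 2.1 Complexity Theory

The class $\Sigma_2^P$ is $\mathbf{NP}^{\mathbf{NP}}$. The only result we use without proof is the following, due to Stockmeyer and Wrathall [8, 9]. It is $\Sigma_2^P$-complete, under polynomial-time many-one reductions, to decide the validity of a formula
$$\exists X\,\forall Y\,(E_1\vee\dots\vee E_t),$$
where $X$ and $Y$ are disjoint sets of Boolean variables and each *conjunct* $E_i$ is a conjunction of at most three literals over $X\cup Y$.

### 2.2 Inductive Logic Programming

A *clause* is a finite set of literals. It is *Horn* if at most one literal is positive, and *ground* if it has no variables. We write $\leftarrow a_1\wedge\dots\wedge a_n$ for $\{\neg a_1,\dots,\neg a_n\}$. All clauses in this paper are *function-free*: their arguments are variables or constants. Our results hold whether or not constants are allowed in hypotheses.

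**Definition 1** ([7]). A clause $C$ *subsumes* a clause $D$, written $C\vdash_\vartheta D$, if $C\vartheta\subseteq D$ for some substitution $\vartheta$.

Subsumption is transitive, since substitutions compose. Given sets $EX^+$ and $EX^-$ of positive and negative examples, we call a clause *consistent* if it subsumes every member of $EX^+$ and no member of $EX^-$. There is no background knowledge.

The general definition in [3] also forbids a hypothesis to derive the empty clause. Under subsumption this only excludes the empty hypothesis. That condition is trivial to test and is automatic when $EX^-\neq\emptyset$, so we omit it, as [3] does.

### 2.3 Complexity Results in ILP

Haussler [4] proved that consistency for existential conjunctive concepts is **NP**-complete, even when each example has two objects. Kietz [5] proved **NP**-hardness for 1,2-nondeterminate Horn clauses; see also [6]. The $\Sigma_2^P$-completeness theorem is from [3]. The proof in the conference version of that paper is the simplest earlier one we know, and our comparisons refer to it. For guarded hypotheses, consistency is **NP**-complete [2].

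Both ingredients of our reduction have precedents.

- Forcing a binary choice by a positive example with two parts is an idea from the **NP**-hardness proofs. It appears in ten Cate, Funk, Jung and Lutz [1, Section 5.2], who credit their approach to Haussler and Kietz.
- Listing truth tables in a ground clause is the standard way to show that subsumption is hard. It is used in [3, Lemma 4], where that hardness result is attributed to Baxter.

Our contribution is their combination. If the two parts of a positive example are the two restrictions of the formula at one variable, these ingredients alone give $\Sigma_2^P$-hardness.

## 3 The Bounded Horn Clause ILP-Consistency Problem

**Definition 2.** An instance of the *bounded ILP-consistency problem* for function-free Horn clauses consists of finite sets $EX^+$ and $EX^-$ of ground Horn clauses and an integer $k$, polynomially bounded in their size. The question is whether there is a consistent Horn clause with at most $k$ literals.

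Call two literals of a clause *adjacent* if they share a variable. The *components* of the clause are the connected components of the resulting graph. The following observations are folklore.

**Lemma 3.**

(a) *If $C$ does not subsume $N$, then some component of $C$ does not subsume $N$.*

(b) *Let $G$ and $G'$ be ground clauses with no common constant. A connected clause that subsumes $G\cup G'$ subsumes $G$ or $G'$.*

PROOF. (a) Components share no variables, so substitutions mapping each of them into $N$ combine into one that maps $C$ into $N$.

(b) This is clear for a single literal. Otherwise, the images of two adjacent literals share a constant, so they lie both in $G\setminus G'$ or both in $G'\setminus G$. By connectedness, all the images lie on the same side. □

**Theorem 4** (Gottlob, Leone and Scarcello). *The bounded ILP-consistency problem for function-free Horn clauses is $\Sigma_2^P$-complete.*

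PROOF. *Membership in $\Sigma_2^P$.* If $EX^+\ne\emptyset$, a solution can use only predicates and constants of the input. If $EX^+=\emptyset$, any nonempty solution can be replaced by $\leftarrow q$, with $q$ a new predicate. So it suffices to guess a Horn clause with at most $k$ literals over these symbols, and such a clause has polynomial size. Subsumption is in **NP** (guess the substitution), so one oracle call per example checks the guess.

*$\Sigma_2^P$-Hardness.* Let $\Phi=\exists X\forall Y E$, with $E=E_1\vee\dots\vee E_t$, be as in Section 2.1. Let $X=\{x_1,\dots,x_m\}$, adding unused variables if necessary so that $m\ge2$. Write $E_i=A_i\wedge B_i$, where $A_i$ collects the literals over $X$ and $B_i$ those over $Y$. An empty conjunction is true.

We use the members of $Y$ also as first-order variables, and $0,1$ as constants. Thus an assignment to $Y$ is a substitution. Take distinct predicates $p_1,\dots,p_t$, let $\bar y_i$ be the possibly empty list of variables of $B_i$, and put
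$$L_i=\neg p_i(\bar y_i),\qquad M=\{L_1,\dots,L_t\}.$$
For $1\le j\le m$ and $b\in\{0,1\}$, the conjuncts that survive setting $x_j=b$ give the clause
$$M_{j,b}=\{L_i \mid \text{setting } x_j=b \text{ falsifies no literal of } A_i\}.$$
Let $G_{j,b}$ be the ground copy of $M_{j,b}$ in which each variable $y$ is replaced by a new constant $c_{y,j,b}$. The instance consists of

- the positive examples $P_j=G_{j,0}\cup G_{j,1}$, for $1\le j\le m$;
- the negative example $N=\{L_i\beta \mid 1\le i\le t,\ \beta:Y\to\{0,1\}\text{ falsifies }B_i\}$;
- the bound $k=t$.

It can be computed in polynomial time, since each $B_i$ has at most three variables. Every $p_i$ occurs in $P_1$ or $P_2$, as no conjunct contains all of $x_1,\neg x_1,x_2,\neg x_2$. Hence $k$ is at most the size of the examples.

For example, take
$$\Phi_0=\exists x_1,x_2\,\forall y\ \ (x_1\wedge y)\vee(\neg x_2\wedge\neg y)\vee(\neg x_1\wedge x_2\wedge y).$$
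Writing $c,d,e,f$ for the four new constants, we get
$$\begin{aligned}
P_1&=\ \leftarrow p_2(c)\wedge p_3(c)\wedge p_1(d)\wedge p_2(d),\\
P_2&=\ \leftarrow p_1(e)\wedge p_2(e)\wedge p_1(f)\wedge p_3(f),\\
N&=\ \leftarrow p_1(0)\wedge p_2(1)\wedge p_3(0).
\end{aligned}$$
The assignment $x_1=1$, $x_2=0$ leaves the tautology $y\vee\neg y$. It corresponds to the consistent clause $\leftarrow p_1(y)\wedge p_2(y)$.

In general, an assignment $\alpha$ to $X$ leaves the clause
$$M_\alpha=\bigcap_{j=1}^m M_{j,\alpha(x_j)}=\{L_i\mid \alpha\text{ satisfies }A_i\}.$$
A substitution that maps $M_\alpha$ into $N$ gives its variables values in $\{0,1\}$. For an assignment $\beta$ to $Y$, we have $M_\alpha\beta\subseteq N$ exactly when $\beta$ falsifies $B_i$ for every $i$ such that $\alpha$ satisfies $A_i$, that is, when $E(\alpha,\beta)$ is false. Therefore
$$M_\alpha\nvdash_\vartheta N\iff \forall Y\,E(\alpha,Y).\tag{1}$$

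We show that $\Phi$ is valid if and only if the instance has a solution.

*Only if part.* Let $\alpha$ satisfy $\forall Y\,E(\alpha,Y)$. The Horn clause $M_\alpha$ has at most $t$ literals and no constants. It subsumes each $P_j$, because it is contained in $M_{j,\alpha(x_j)}$. By (1), it does not subsume $N$.

*If part.* Let $C$ be a consistent clause, of any size. It has no constants, since $P_1$ and $P_2$ share none. By Lemma 3(a), some component $D$ of $C$ does not subsume $N$. By Lemma 3(b), for each $j$ there is a value $\alpha(x_j)$ such that $D$ subsumes $G_{j,\alpha(x_j)}$. Renaming the constants back to variables gives
$$D\vdash_\vartheta M_{j,\alpha(x_j)}\qquad\text{for all } j.\tag{2}$$

In particular, $D\vartheta\subseteq M$ for some $\vartheta$. Let $L\in D\vartheta$. Its predicate occurs in $D$, and hence, by (2), in every $M_{j,\alpha(x_j)}$. But $L$ is the only literal of $M$ with that predicate, so $L$ belongs to every $M_{j,\alpha(x_j)}$. Thus $D\vartheta\subseteq M_\alpha$.

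Since $D$ does not subsume $N$, transitivity shows that $M_\alpha$ does not subsume $N$ either. By (1), $\Phi$ is valid. □

The two sources of complexity are kept apart in this proof. The existential quantifier is the choice of one half of each positive example. The universal quantifier is the failure to subsume the negative example.

The reduction in [3] has one positive example and many negative ones, whereas ours has the reverse. Their reduction also yields a variant with templates [3, Theorem 7], which we do not treat.

## 4 Further Complexity Results

The proof of Theorem 4 is complete, and this section records two by-products. The first follows because the if part never used the bound $k$.

**Corollary 5.** *For the problem of Definition 2, it is $\Sigma_2^P$-hard to distinguish instances that have a solution with at most $k$ literals from instances that have no consistent clause of any size. This holds even with a single negative example.*

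The second is [3, Theorem 9], whose hardness part is only sketched in the conference version. A Horn clause is *1,2-nondeterminate* [6] if each literal has one or two arguments, and each term occurs in the head or shares a literal with a term of the head.

**Theorem 6.** *Given sets $EX^+$ and $EX^-$ of function-free ground Horn clauses, it is $\Sigma_2^P$-complete to decide whether there is a consistent 1,2-nondeterminate function-free Horn clause whose atoms have distinct predicates. Hardness holds even with a single negative example.*

PROOF. *Membership in $\Sigma_2^P$.* If $EX^+=\emptyset$, the unit clause $\{q(u)\}$ with $q$ new is a solution. Otherwise a solution, having distinct predicates, has no more literals than any positive example. Guess it, test the syntactic restrictions, and check it as in Theorem 4.

*$\Sigma_2^P$-Hardness.* We modify the previous reduction in two steps.

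First we lower the arity. Take a new variable $w_i$ for each $i$. In $M$ and in every $M_{j,b}$, replace $L_i$ by the literals
$$\neg q_i(w_i)\quad\text{and}\quad\neg q_{i,y}(w_i,y)\ \text{ for } y\text{ in }\bar y_i.$$
Form $P_j$ and $M_\alpha$ from the new $M_{j,b}$ as before. For each $i$ and each assignment $\sigma$ to $\bar y_i$ that falsifies $B_i$, take a new constant $d_{i,\sigma}$. Let $N$ consist of all the literals $\neg q_i(d_{i,\sigma})$ and $\neg q_{i,y}(d_{i,\sigma},\sigma(y))$.

Mapping the literals that replace $L_i$ into $N$ amounts to choosing such a $\sigma$ and mapping $\bar y_i$ according to it. Hence (1) still holds. The predicates of $M$ are still distinct, so the consistency arguments in both parts of the previous proof apply unchanged.

Next we add a head. Take a new constant $o$, a new predicate $h$, and a new predicate $r_v$ for each variable $v$ of $M$. Replace each example $G$ by
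$$\hat G=G\cup\{h(o)\}\cup\{\neg r_v(c,c')\mid v\text{ a variable of }M,\ \ c,c'\in\mathrm{const}(G)\cup\{o\}\},$$
where $\mathrm{const}(G)$ is the set of constants of $G$.

Suppose that $\alpha$ witnesses the validity of $\Phi$, and let $u$ be a new variable. The clause
$$M_\alpha\cup\{h(u)\}\cup\{\neg r_v(u,v)\mid v\text{ a variable of }M_\alpha\}$$
is 1,2-nondeterminate and has distinct predicates. It subsumes each $\hat P_j$, with $u$ sent to $o$. It does not subsume $\hat N$, because $M_\alpha$ does not subsume $N$.

Conversely, let $C$ be consistent with the new examples. Delete its $h$- and $r_v$-literals to obtain a clause $C'$, which subsumes every $P_j$. Since $C$ subsumes $\hat P_1$ and $\hat P_2$, it has no constant other than $o$. A variable in its head is sent to $o$ when $C$ is mapped into $\hat P_1$, and so does not occur in $C'$. Any substitution mapping $C'$ into $N$ would therefore extend to one mapping $C$ into $\hat N$, by sending all remaining variables to $o$. Thus $C'$ does not subsume $N$, and $\Phi$ is valid by the if part. □

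## References

1. B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, 183:106431, 2024. arXiv:2208.10255.
2. A. Draghici, G. Gottlob, and M. Lanzinger. On the Complexity of Inductively Learning Guarded Clauses. arXiv:2110.03624, 2021.
3. G. Gottlob, N. Leone, and F. Scarcello. On the Complexity of Some Inductive Logic Programming Problems. In *Proc. ILP-97*, Springer, 1997. Journal version in *New Generation Computing*, 17, 1999. Statement numbers refer to the conference version.
4. D. Haussler. Learning Conjunctive Concepts in Structural Domains. *Machine Learning*, 4:7–40, 1989.
5. J.-U. Kietz. Some Lower Bounds for the Computational Complexity of Inductive Logic Programming. In *Proc. ECML-93*, pp. 115–123, Springer, 1993.
6. J.-U. Kietz and S. Džeroski. Inductive Logic Programming and Learnability. *SIGART Bulletin*, 5(1):22–32, 1994.
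7. G. D. Plotkin. A Note on Inductive Generalization. In *Machine Intelligence 5*, pp. 153–163, 1970.
8. L. J. Stockmeyer. The Polynomial-Time Hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.
9. C. Wrathall. Complete Sets and the Polynomial-Time Hierarchy. *Theoretical Computer Science*, 3:23–33, 1976.
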